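\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Lff}{L_{\textit{ff}}}
\newcommand{\Lseg}[2]{L_{(#1,#2)}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem Statement}

\begin{document}

\title{A Short Proof of Optimal $k$-Leader Selection in One-Dimensional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the choice of $k$ leaders in a weighted path or ring of $n$ agents, where the goal is either the best formation coherence or the fastest convergence to consensus. Patterson, McGlohon, and Dyagilev proved that both problems can be solved in $O(n^3)$ operations on a path and $O(kn^3)$ operations on a ring, using four reductions to path finding in auxiliary digraphs. We give a shorter proof, in the same cost model, that uses no auxiliary graphs. For the convergence rate, it is enough to start from $k$ consecutive leaders and repeatedly move a leader one step into the slowest segment of followers. One eigenvalue inequality shows that this process visits an optimal set, on paths and rings alike. For coherence, two elementary recurrences suffice. Three of the four bounds improve to $O(kn^2)$.
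\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} consider consensus networks in which a few \emph{leaders} hold reference values and the other agents, the \emph{followers}, adjust to their neighbors. Vehicle platoons and perimeter patrols are examples in which the network is a path or a ring. The placement of the leaders determines how much the followers fluctuate under measurement noise, which is measured by the \emph{coherence}. It also determines their \emph{convergence rate} when there is no noise. A \emph{$k$-leader selection problem} asks for the best placement of at most $k$ leaders under one of these two measures.

Leader selection for coherence was posed in~\cite{PB10}. For general graphs, approximation guarantees and computable bounds appear in~\cite{CBP14,LFJ14}. Explicit optimal sets are known for unweighted rings and for certain unweighted paths~\cite{FL16,PYZ17}. Leader selection for convergence rate is NP-hard in general graphs~\cite{ZWLZ21}.

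For paths and rings with arbitrary positive weights, Patterson, McGlohon, and Dyagilev~\cite[Theorems~1--4]{PMD16} showed that each problem can be solved in $O(n^3)$ operations on a path and in $O(kn^3)$ operations on a ring. The coherence half first appeared in~\cite{PMD14}, and we know of no other proof of these results. They build a digraph with an edge for every possible segment of followers, and they weight its edges using tridiagonal inversion and eigenvalue routines. They then run one of two modified Bellman-Ford algorithms. On a ring, the construction and the search are repeated for each of $n$ candidate leaders.

We prove the same results with the following bounds. Since $k<n$, each is at least as strong as its counterpart in~\cite{PMD16}.
\begin{center}
\begin{tabular}{llcc}
\hline
Measure & Graph & \cite{PMD16} & This paper\\
\hline
Coherence & path & $O(n^3)$ & $O(kn^2)$\\
Coherence & ring & $O(kn^3)$ & $O(kn^3)$\\
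Convergence rate & path & $O(n^3)$ & $O(kn^2)$\\
Convergence rate & ring & $O(kn^3)$ & $O(kn^2)$\\
\hline
\end{tabular}
\end{center}
The main simplification concerns the convergence rate. A single local move replaces the digraphs, the table of all segment eigenvalues, the widest-path algorithm, and the loop over candidate leaders. A path needs no separate treatment, because it is a ring with one link of weight zero. For coherence, we keep the dynamic program that underlies~\cite{PMD16} and state it in one line. A cofactor expansion replaces the cited inversion routine and gives the cost of each segment in constant time.

The ingredients are classical. The decomposition into segments is the one used in~\cite{PMD14,PMD16}, and the dynamic program is Bellman's segmentation recurrence~\cite{B61}. The local move adapts the shifting algorithms for bottleneck partitioning of trees, due to Becker, Perl, and Schach~\cite{BPS80}, and of sequences, due to Manne and S{\o}revik~\cite{MS95}. The idea of keeping the moving cuts behind those of an optimal solution also comes from that literature; see~\cite{G20} for a general lattice formulation. Our contribution is to observe that eigenvalue interlacing makes this idea apply directly to leaders on a ring, and hence on a path.

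Section~\ref{problem.sec} sets up the two problems. Sections~\ref{coherence.sec} and~\ref{rate.sec} solve them, Section~\ref{example.sec} works through a small example, and Section~\ref{conclusion.sec} concludes.

\section{Problem Formulation}\label{problem.sec}

\subsection{System Model}
The nodes are $1,\dots,n$, in order, and an arbitrary integer stands for the node congruent to it modulo $n$. The link between $i$ and $i+1$ has weight $w_i=w_{i+n}$. In a \emph{ring}, all weights are positive. In a \emph{path}, $w_n=0$ and $w_1,\dots,w_{n-1}$ are positive. We assume $n\ge3$ and $1\le k<n$, the other cases being trivial.

The Laplacian $L$ is the symmetric matrix with
\[
x^TLx=\sum_{i=1}^n w_i\,(x_i-x_{i+1})^2 .
\]
For a nonempty leader set $S$, let $\Lff$ be the principal submatrix of $L$ indexed by the followers. It is positive definite, because the form above vanishes only on constant vectors.

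For integers $u<v\le u+n$, the \emph{segment} $(u,v)$ is the possibly empty run of nodes $u+1,\dots,v-1$. Let $\Lseg{u}{v}$ be the principal submatrix of $L$ on these nodes, in this order. It omits node $u$, so it is positive definite and tridiagonal. We describe a set of $k$ leaders by integers
\begin{equation}\label{order.eq}
u_1<\dots<u_k<u_{k+1},\qquad u_{k+1}\triangleq u_1+n .
\end{equation}
No link joins two different segments $(u_j,u_{j+1})$. Hence, up to the order of the followers, $\Lff$ is block diagonal:
\begin{equation}\label{block.eq}
\Lff=\Lseg{u_1}{u_2}\oplus\dots\oplus\Lseg{u_k}{u_{k+1}} .
\end{equation}

\subsection{Leader Selection Problems}
The two performance measures of~\cite{PMD16} are
\[
R(S)\triangleq\tfrac12\tr\big(\Lff^{-1}\big),\qquad
C(S)\triangleq\lambda_{\min}(\Lff).
\]
The first represents the followers' total steady-state variance, with $1/w_i$ the noise intensity on link $i$. The second is the rate of convergence to consensus, with $w_i$ the gain on link $i$.

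\begin{problem}[Coherence]\label{coherence.prob}
Find a nonempty set $S$ of at most $k$ nodes with the smallest $R(S)$.
\end{problem}

\begin{problem}[Fast convergence]\label{rate.prob}
Find a nonempty set $S$ of at most $k$ nodes with the largest $C(S)$. We call this largest value $C^*$.
\end{problem}

We use Cauchy's interlacing theorem~\cite[Sec.~4.3]{HJ13}: if $B$ is a principal submatrix of a real symmetric matrix $A$, then the $i$th smallest eigenvalue of $B$ is at least the $i$th smallest eigenvalue of $A$. In particular, an additional leader cannot increase $R$ or decrease $C$. We may therefore search among sets of exactly $k$ leaders.

Operations are counted as in~\cite{PMD16}. Arithmetic operations and comparisons have unit cost. For Problem~\ref{rate.prob}, that paper charges $O(n)$ operations for the smallest eigenvalue of a symmetric tridiagonal matrix of order at most $n$, and it treats the computed value as exact. Theorem~\ref{rate.thm} uses the same convention. The appendix, which the theorems do not rely on, gives guarantees that hold without it.

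\section{Optimal Leader Selection for Coherence}\label{coherence.sec}

Let $r(u,v)=\frac12\tr\big(\Lseg{u}{v}^{-1}\big)$, with $r=0$ for an empty segment.

\begin{proposition}\label{cost.prop}
All values $r(u,v)$ can be computed in a total of $O(n^2)$ operations.
\end{proposition}

\begin{IEEEproof}
Let $p_{u,v}(z)=\det(\Lseg{u}{v}-zI)=\prod_\mu(\mu-z)$, where $\mu$ runs over the eigenvalues of $\Lseg{u}{v}$. Then
\[
2\,r(u,v)=\textstyle\sum_\mu \mu^{-1}=-p_{u,v}'(0)/p_{u,v}(0).
\]
Expansion along the last row gives, for $u<v<u+n$,
\begin{equation}\label{det.eq}
p_{u,v+1}=(w_{v-1}+w_v-z)\,p_{u,v}-w_{v-1}^2\,p_{u,v-1},
\end{equation}
where $p_{u,u}=0$ and $p_{u,u+1}=1$. Only the constant and linear coefficients are needed, so each step costs $O(1)$. There are fewer than $n$ steps for each of the $n$ nodes $u$.
\end{IEEEproof}

For $a<b\le a+n$, let $F_m(a,b)$ be the minimum of $\sum_{j=1}^m r(t_{j-1},t_j)$ over integers $a=t_0<\dots<t_m=b$. An empty minimum is $+\infty$. Then $F_1=r$, and separating the last term gives, for $m\ge2$,
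\begin{equation}\label{dp.eq}
F_m(a,b)=\min_{a<t<b}\big\{F_{m-1}(a,t)+r(t,b)\big\}.
\end{equation}

\begin{theorem}\label{coherence.thm}
Problem~\ref{coherence.prob} can be solved in $O(kn^2)$ operations on a path and in $O(kn^3)$ operations on a ring.
\end{theorem}

\begin{IEEEproof}
Compute $r$ by Proposition~\ref{cost.prop}. For a fixed $a$, the table of values $F_m(a,b)$ with $m\le k$ has $kn$ entries, so~(\ref{dp.eq}) fills it in $O(kn^2)$ operations.

For leaders $1\le u_1<\dots<u_k\le n$, equation~(\ref{block.eq}) gives $R(S)=\sum_{j=1}^k r(u_j,u_{j+1})$. The optimal value is therefore $\min_{1\le a\le n}F_k(a,a+n)$, which takes $n$ tables.

On a path, the link of weight zero splits the last term into $r(u_k,n+1)+r(0,u_1)$. The optimal value is then $\min_{1\le b\le n}\{F_k(0,b)+r(b,n+1)\}$, which takes one table.

In both cases, tracing back the minimizers in~(\ref{dp.eq}) yields the leaders.
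\end{IEEEproof}

\section{Optimal Leader Selection for Fast Convergence}\label{rate.sec}

Let $\lambda(u,v)=\lambda_{\min}(\Lseg{u}{v})$, with $\lambda=+\infty$ for an empty segment. By~(\ref{block.eq}), the network converges at the rate of its slowest segment:
\begin{equation}\label{rate.eq}
C(S)=\min_{1\le j\le k}\lambda(u_j,u_{j+1}).
\end{equation}
Algorithm~\ref{shift.alg} repeatedly moves the leader just before a slowest segment one step into that segment. Since $k<n$, a slowest segment is nonempty, so every move preserves~(\ref{order.eq}). By~(\ref{rate.eq}), the value recorded with each set is its convergence rate.

\begin{algorithm}[t]
\caption{Leader selection for fast convergence in a path or ring graph. Throughout, $u_{k+1}$ means $u_1+n$.}\label{shift.alg}
\begin{algorithmic}[1]
\State $(u_1,\dots,u_k)\gets(1,\dots,k)$
\For{$kn$ rounds}
\State choose $j\in\{1,\dots,k\}$ minimizing $\lambda(u_j,u_{j+1})$
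\State record $\{u_1,\dots,u_k\}$ with value $\lambda(u_j,u_{j+1})$
\State $u_j\gets u_j+1$
\EndFor
\State \textbf{return} a recorded set of largest value
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{shift.prop}
In some round of Algorithm~\ref{shift.alg}, the chosen segment satisfies $\lambda(u_j,u_{j+1})\ge C^*$.
\end{proposition}

\begin{IEEEproof}
Let $1\le v_1<\dots<v_k\le n$ be an optimal leader set, and put $v_{k+1}=v_1+n$. Initially, $u_i\le v_i$ for all $i$. This is false after $kn$ moves, when $\sum_{i=1}^k u_i>kn\ge\sum_{i=1}^k v_i$. Consider the first move that makes it false. Just before this move,
\[
u_j=v_j\qquad\text{and}\qquad u_{j+1}\le v_{j+1},
\]
where for $j=k$ the inequality is equivalent to $u_1\le v_1$. Thus $\Lseg{u_j}{u_{j+1}}$ is a principal submatrix of $\Lseg{v_j}{v_{j+1}}$. Interlacing and~(\ref{rate.eq}) give $\lambda(u_j,u_{j+1})\ge\lambda(v_j,v_{j+1})\ge C^*$.
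\end{IEEEproof}

\begin{theorem}\label{rate.thm}
On a path or a ring, Algorithm~\ref{shift.alg} solves Problem~\ref{rate.prob} in $O(kn^2)$ operations.
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{shift.prop}, the returned set is optimal. Only one segment is nonempty at the start, and a move changes at most two segments. Each of the $kn$ rounds therefore needs at most two new eigenvalues and $O(k)$ other operations, so it costs $O(n)$.
\end{IEEEproof}

\section{Computational Example}\label{example.sec}

The following run of Algorithm~\ref{shift.alg} can be checked by hand. Take a path with six nodes, unit weights, and $k=2$, and write $\phi_q=2-2\cos(\pi/q)$. A run of $m$ followers has rate $\phi_{m+1}$ if it lies between two leaders, and rate $\phi_{2m+1}$ if it contains an end of the path. The first five rounds are as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
$(u_1,u_2)$ & $\lambda(u_1,u_2)$ & $\lambda(u_2,u_1+6)$ & $C(S)$\\
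\hline
$(1,2)$ & $\infty$ & $\phi_9$ & $0.121$\\
$(1,3)$ & $\phi_2$ & $\phi_7$ & $0.198$\\
$(1,4)$ & $\phi_3$ & $\phi_5$ & $0.382$\\
$(1,5)$ & $\phi_4$ & $\phi_3$ & $0.586$\\
$(2,5)$ & $\phi_3$ & $\phi_3$ & $1$\\
\hline
\end{tabular}
\end{center}
In the last row, the second segment consists of nodes $6$ and $1$, joined by the link of weight zero. The set $\{2,5\}$ is indeed optimal. If an end node is a follower, then $\Lff$ has a diagonal entry equal to $1$, so $C(S)\le1$. The only remaining pair is $\{1,6\}$, whose rate is $\phi_5<1$.

\section{Conclusion}\label{conclusion.sec}
Theorems~\ref{coherence.thm} and~\ref{rate.thm} imply all four theorems of~\cite{PMD16}, for arbitrary positive weights and every $k$. The coherence results follow from the recurrences~(\ref{det.eq}) and~(\ref{dp.eq}). The convergence results follow from one observation: when a moving leader is first about to pass its optimal position, the current leader set is already optimal.

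\section*{Appendix}
Here we drop the convention on eigenvalues and count only arithmetic operations and comparisons. Let $\omega=\max_i w_i$ and $0<\varepsilon\le\omega/2$.

A nonempty segment has $0<\lambda(u,v)\le2\omega$, since the smallest eigenvalue is at most any diagonal entry. By Sylvester's criterion, $\theta<\lambda(u,v)$ if and only if $p_{u,t}(\theta)>0$ for all $u<t\le v$. Recurrence~(\ref{det.eq}) tests this in $O(n)$ operations. Bisection on $\theta$, a standard method~\cite{BMW67}, then finds $\lambda(u,v)$ to within $\varepsilon$ in $O(n\log(\omega/\varepsilon))$ operations.

\begin{proposition}
With these approximate eigenvalues, Algorithm~\ref{shift.alg} takes $O(kn^2\log(\omega/\varepsilon))$ operations and returns a set $S$ with $C(S)\ge C^*-2\varepsilon$. If the weights are integers and $2\varepsilon<(4\omega)^{-n^2}$, then $S$ is exactly optimal.
\end{proposition}

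\begin{IEEEproof}
The operations are counted as in Theorem~\ref{rate.thm}. The proof of Proposition~\ref{shift.prop} is valid whichever nonempty segment is chosen in each round, so some recorded value is at least $C^*-\varepsilon$. Every recorded value is within $\varepsilon$ of the true rate of its set. Hence $C(S)\ge C^*-2\varepsilon$.

Suppose the weights are integers. Let $A$ and $B$ be the matrices $\Lff$ for $S$ and for an optimal set of size $k$. Their eigenvalues lie in $(0,4\omega]$, because their absolute row sums are at most $4\omega$. The integer matrix $A\otimes I-I\otimes B$ has order at most $n^2$, and its eigenvalues are the differences of those of $A$ and $B$. They have modulus at most $4\omega$, and one of them is $C(S)-C^*$. Up to sign, the product of the nonzero ones is a coefficient of the characteristic polynomial, and so it is a nonzero integer. Each nonzero eigenvalue therefore has modulus at least $(4\omega)^{-n^2}>2\varepsilon$, which forces $C(S)=C^*$.
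\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{PB10}
S.~Patterson and B.~Bamieh, ``Leader selection for optimal network coherence,'' in \emph{Proc. 49th IEEE Conf. Decision and Control}, 2010.

\bibitem{CBP14}
A.~Clark, L.~Bushnell, and R.~Poovendran, ``A supermodular optimization framework for leader selection under link noise in linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, pp.~283--296, 2014.

\bibitem{LFJ14}
F.~Lin, M.~Fardad, and M.~R. Jovanovi\'c, ``Algorithms for leader selection in stochastically forced consensus networks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~7, pp.~1789--1802, 2014.

\bibitem{FL16}
K.~Fitch and N.~E. Leonard, ``Joint centrality distinguishes optimal leaders in noisy networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~3, no.~4, 2016.

\bibitem{PYZ17}
S.~Patterson, Y.~Yi, and Z.~Zhang, ``A resistance distance-based approach for optimal leader selection in noisy consensus networks,'' arXiv:1708.06873, 2017.

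\bibitem{ZWLZ21}
X.~Zhou, R.~Wang, W.~Li, and Z.~Zhang, ``Maximizing the smallest eigenvalue of grounded Laplacian matrix,'' arXiv:2110.12576, 2021.

\bibitem{PMD16}
S.~Patterson, N.~McGlohon, and K.~Dyagilev, ``Optimal $k$-leader selection for coherence and convergence rate in one-dimensional networks,'' arXiv:1604.07094, 2016.

\bibitem{PMD14}
S.~Patterson, N.~McGlohon, and K.~Dyagilev, ``Efficient, optimal $k$-leader selection for coherent, one-dimensional formations,'' arXiv:1412.6595, 2014.

\bibitem{B61}
R.~Bellman, ``On the approximation of curves by line segments using dynamic programming,'' \emph{Commun. ACM}, vol.~4, no.~6, p.~284, 1961.

\bibitem{BPS80}
R.~I. Becker, Y.~Perl, and S.~R. Schach, ``A shifting algorithm for min-max tree partitioning,'' in \emph{Automata, Languages and Programming (ICALP)}, Lecture Notes in Computer Science, vol.~85, 1980.

\bibitem{MS95}
F.~Manne and T.~S{\o}revik, ``Optimal partitioning of sequences,'' \emph{J. Algorithms}, vol.~19, no.~2, pp.~235--249, 1995.

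\bibitem{G20}
V.~K. Garg, ``Predicate detection to solve combinatorial optimization problems,'' in \emph{Proc. 32nd ACM Symp. Parallelism in Algorithms and Architectures}, 2020.

\bibitem{HJ13}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\bibitem{BMW67}
W.~Barth, R.~S. Martin, and J.~H. Wilkinson, ``Calculation of the eigenvalues of a symmetric tridiagonal matrix by the method of bisection,'' \emph{Numer. Math.}, vol.~9, pp.~386--393, 1967.

\end{thebibliography}

\end{document}
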